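# Reinforcement Learning for Reachability: Asymptotic Optimality at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In *reinforcement learning* (RL) for *reachability specifications*, no sample bound can depend only on the size of the MDP, the accuracy and the confidence. Recent work gives an asymptotic guarantee instead: almost surely, the learner eventually outputs only optimal policies. We determine how soon this can happen. Our algorithm knows nothing about the transition function and can only take steps and reset to the initial state. With high probability, for every $\varepsilon$, all its outputs after $\widetilde O(|S||A|L/\varepsilon^2)$ transitions are $\varepsilon$-optimal, where $L$ is the expected conditional distance to the target. Its last non-optimal output comes after $\widetilde O(|S||A|L/\varepsilon_{\mathsf{diff}}^2)$ transitions in expectation, where $\varepsilon_{\mathsf{diff}}$ is the gap between optimal and non-optimal memoryless deterministic policies. Both bounds are minimax optimal up to logarithmic factors, even among learners that are told $L$.

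## 1 Introduction

In reinforcement learning (RL), an agent learns to control an unknown Markov Decision Process (MDP) by interacting with it. For discounted and finite-horizon rewards, we know both that learning converges and how many samples a probably approximately correct (PAC) policy requires.

Much less is known for temporal specifications. Even reachability, the simplest of them, is not PAC learnable (Alur et al., 2022; Yang et al., 2022). PAC algorithms therefore take a hidden parameter of the MDP as input: the least transition probability $p_{\min}$ (Ashok et al., 2019), a mixing-type time (Perez et al., 2024), or the expected conditional distance $L$ (Svoboda et al., 2024).

Palasamudram et al. (2026) remove this input by guessing $p_{\min}$ in stages. Their main theorem states that, almost surely, all but finitely many stages return an optimal policy. It does not give an efficient rate. The number of samples in their proof for stage $k$ contains a factor $4^{kr}$, where $r$ is a horizon long enough to approximate the optimal value. This leaves two questions. *How many transitions are needed before only optimal policies appear? What is the price of not knowing the parameters of the MDP?*

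We answer both up to logarithmic factors (Section 3). A single algorithm, given no information about the transition function, outputs only $\varepsilon$-optimal policies after

$$\widetilde O\big(|S||A|\,L/\varepsilon^2\big)$$

transitions, simultaneously for all $\varepsilon\in(0,1]$. There is no lower-order term and no structural assumption. The outputs are memoryless and deterministic, so they are exactly optimal once $\varepsilon$ is below the gap $\varepsilon_{\mathsf{diff}}$. The time of the last non-optimal output has expectation $\widetilde O(|S||A|L/\varepsilon_{\mathsf{diff}}^2)$, which implies the almost-sure guarantee. Section 4 expresses these bounds through the transition probabilities. Section 5 gives matching lower bounds, so ignorance of $L$ costs at most logarithmic factors.

Two obstacles must be overcome. First, accuracy $\varepsilon$ may require looking $L/\varepsilon$ steps ahead, and $\varepsilon^{-2}$ episodes of that length already cost $L/\varepsilon^3$. We use episodes of random length with logarithmic mean, analysed through a time-dependent quadratic potential. Second, the learned values depend on the samples used to estimate their expectations, which normally costs a term of order $|S|^2|A|$. We test the samples against a holdout and discard those that fail. A counting argument shows that there are few discards.

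**Related work.** Le et al. (2024) obtain asymptotic guarantees for LTL from discount factors tending to one. The closest work is Palasamudram et al. (2026), from which we take the summable failure schedule and the use of $\varepsilon_{\mathsf{diff}}$. Chang and Bansal (2026) prove eventual optimality, without a rate, for a model-free learner on MDPs with no non-terminal end components. Their learner needs less memory than ours. Svoboda et al. (2024) give a polynomial PAC bound when $L$ is known, and Asadi et al. (2026) extend this to games.

The best earlier bound we can extract from reward-based RL also needs $L$. Running the algorithm of Zhang et al. (2021) with horizon of order $L/\varepsilon$ takes
$$\widetilde O\big(|S||A|L/\varepsilon^3+|S|^2|A|L/\varepsilon^2\big)$$
transitions. We improve the first term by a factor $1/\varepsilon$ and the second by a factor $|S|$. A term quadratic in $|S|$ also remains in recent online bounds for stochastic shortest paths (Xu et al., 2026). For weakly communicating average-reward MDPs, optimal parameter-free bounds are known when any state can be sampled at will (Zurek and Chen, 2025; Chen et al., 2026). Our learner has to explore.

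Several of our tools have precedents. Monotone variance bonuses come from Zhang et al. (2021). Independent doubling batches, with a union bound over update patterns, come from Zhang et al. (2024), who treat time-inhomogeneous MDPs. The leave-one-out step follows Agarwal et al. (2020) and Li et al. (2020). Our test resembles the reusable holdout of Dwork et al. (2015), and counting records of resamplings is in the spirit of Moser and Tardos (2010). Runs of varying length appear in Luby et al. (1993), Rhee and Glynn (2015) and Poiani et al. (2023). Zurek and Chen (2025) select a discount factor by confidence bounds. To our knowledge, the discard argument (Lemma B.2) and the potential analysis of truncated exploration (Appendix C) are new.

## 2 Preliminaries

**Markov Decision Process (MDP).** An MDP $\mathcal M=(S,A,s_0,P)$ has finite sets of states and actions, an initial state, and a successor distribution $P_x$ for each pair $x=(s,a)$. We let every action be available everywhere, replacing a missing action by a copy of an available one. Policies may be randomized and history-dependent. A memoryless deterministic policy is a map $S\to A$.

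Put $d=|S||A|$. For a distribution $p$ on $S$ and $v\in[0,1]^S$, let $pv$ and $\sigma_p(v)$ be the mean and standard deviation of $v$ under $p$. The norm $\|\cdot\|$ is the maximum norm. The constants $C_1,C_2,C_3$, and those hidden by $O(\cdot)$, are absolute. The notation $\widetilde O$ also hides logarithmic factors.

**Reachability.** Fix a nonempty target $G\subseteq S\setminus\{s_0\}$, and let $\tau$ be the first time the run is in $G$. The value of a policy is $J(\pi)=\Pr^\pi[\tau<\infty]$, and $J^*=\sup_\pi J(\pi)$. A policy is $\varepsilon$-optimal if $J(\pi)\ge J^*-\varepsilon$. Some memoryless deterministic policy attains $J^*$ (Puterman, 1994). Let $\varepsilon_{\mathsf{diff}}$ be the least positive value of $J^*-J(\pi)$ over memoryless deterministic $\pi$, or $1$ if there is none.

**Definition 2.1 (Expected conditional distance).**
$$L=\max\Big\{1,\ \inf_{\pi\text{ optimal}}\mathbb E^\pi\big[\tau\,\mathbf 1_{\tau<\infty}\big]\Big\}.$$

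This is the parameter of Svoboda et al. (2024), up to normalization. It is always finite (Section 4). Using $\mathbb E^\pi[\tau\mid\tau<\infty]$ can only increase it, and our upper and lower bounds hold for both versions.

For a real horizon $H\ge2$, let $\gamma=1-1/H$ and $V_H^*(s)=\sup_\pi\mathbb E_s^\pi[\gamma^\tau]$, with $\gamma^\infty=0$. By the discounted Bellman equation, $V_H^*=1$ on $G$ and $V_H^*(s)=\gamma\max_aP_{s,a}V_H^*$ elsewhere. The *discounting loss* $b(H)=J^*-V_H^*(s_0)$ is nonincreasing in $H$. Since $1-\gamma^\tau\le\tau/H$,
$$0\le b(H)\le L/H.\tag{1}$$

**Reinforcement Learning.** The learner knows $S,A,s_0,G$, but not $P$. It may play an action in the current state and observe the successor, or reset to $s_0$. We count transitions; counting resets too at most doubles our bounds. Let $\pi_t$ be the output after $t$ transitions.

**Definition 2.2 (Time to optimality).** $T_{\mathsf{opt}}=\sup\{t: J(\pi_t)<J^*\}$, with $\sup\emptyset=0$.

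The guarantee of Palasamudram et al. (2026) is that $T_{\mathsf{opt}}<\infty$ almost surely.

## 3 Asymptotic Convergence at the Optimal Rate

This section gives the algorithm and its guarantees. Its only parameter is a confidence level $\delta\in(0,1/2]$.

### 3.1 Overview and Intuition

The algorithm works in stages $k=8,9,\dots$. Stage $k$ tries each horizon $H=2,4,\dots,2^k$. For each one it produces candidate policies by optimistic exploration and computes lower confidence bounds on their *undiscounted* values. It returns the candidate with the best bound. The analysis has three steps.

1. **Theorem 3.1 (Stage guarantee).** The error of stage $k$ is at most $8b(H)+\widetilde O(dH/2^k)$, for every $H$ at once.
2. **Theorem 3.2 (Anytime rate).** By (1), taking $H$ of order $L/\varepsilon$ gives error $\varepsilon$ after $\widetilde O(dL/\varepsilon^2)$ transitions.
3. **Theorem 3.3 (Exact optimality).** An error below $\varepsilon_{\mathsf{diff}}$ is zero. Failure probabilities shrink faster than stages grow, so $T_{\mathsf{opt}}$ has small expectation.

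The quantities $L$ and $\varepsilon_{\mathsf{diff}}$ occur only in the analysis. The results are consistent with the impossibility of PAC learning, because the learner need not know when the bound has become small.

### 3.2 Core Algorithmic Concepts

Fix a stage $k\ge8$ and a horizon $2\le H\le2^k$. Set
$$n=2^k,\qquad\gamma=1-1/H,\qquad z=6k\ln(3d),\qquad K=\lceil n/(32k)\rceil .$$

**Transition Probability Estimation.** Each pair $x\in(S\setminus G)\times A$ goes through one or more *lives*. The successors observed at $x$ during a life are cut into consecutive *blocks* of levels $0,1,2,\dots$. A block $\beta$ of level $\ell$ has $2N_\beta$ samples, where $N_\beta=2^\ell$. Its first half is the *training half*, with empirical distribution $\hat p_\beta$. Its second half is the *holdout*, with empirical distribution $\tilde p_\beta$. Its radius is
$$r_\beta=10\sqrt{z/N_\beta}.$$

A completed block is *promoted*: it becomes the *active* block of $x$, replacing the previous one. To *discard* at $x$ is to forget all samples of $x$ and begin a new life with no active block. The collection of active blocks is the *configuration*.

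**Optimistic Value Iteration.** For $v\in[0,1]^S$, define
$$U(p,r,v)=\min\Big\{1,\ \inf_{0<\eta\le1/2}\big(pv+\eta\,\sigma_p(v)^2+r^2/\eta\big)\Big\}.$$
In a configuration $c$, let $U_x(v)=U(\hat p_\beta,r_\beta,v)$ if $x$ has active block $\beta$, and $U_x(v)=1$ if it has none. Put
$$(\mathcal B_cv)(s)=\begin{cases}1&s\in G,\\ \gamma\max_aU_{s,a}(v)&s\notin G.\end{cases}$$
Let $V_c$ be the result of applying $\mathcal B_c$ to the all-ones vector $1+\lceil H\ln n\rceil$ times. The policy $\pi_c$ picks an action maximizing $U_{s,a}(V_c)$, with ties broken in a fixed order. Both depend only on the training halves of the active blocks.

**Holdout Test.** Let $\rho_v(p,q)$ be the least $r\ge0$ such that
$$|pv-qv|\le r\min\{\sigma_p(v),\sigma_q(v)\}+r^2\quad\text{and}\quad|\sigma_p(v)-\sigma_q(v)|\le r .$$
An active block $\beta$ *fails the test* in $c$ if $\rho_{V_c}(\hat p_\beta,\tilde p_\beta)>r_\beta$.

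**Episode Lengths.** Each episode receives an independent length $T\ge1$ with
$$\Pr[T>i]=w_i:=\frac{(1-\gamma)\gamma^i}{1-\gamma^{i+1}}=\frac1{1+\gamma^{-1}+\dots+\gamma^{-i}}\qquad(i\ge0).$$
For $i\ge1$ we have $w_i=1-\frac{1-\gamma^i}{1-\gamma^{i+1}}\le\ln\frac{1-\gamma^{i+1}}{1-\gamma^i}$. Hence $\mathbb ET\le1+\ln H\le2k$. As $K\le n/(16k)$, Markov's inequality gives, for $K$ such lengths,
$$\Pr[T_1+\dots+T_K\ge n]\le1/8.\tag{2}$$

**Policy Evaluation.** Let $g(i)=\gamma^i+\frac12\gamma^i(1-\gamma^i)$ and $F_H(\pi)=\mathbb E^\pi[g(\tau)\mathbf 1_{\tau<\infty}]$. The identity $1-g(i)=(1-\gamma^i)(1-\gamma^i/2)$ gives
$$J(\pi)-F_H(\pi)\ \ge\ \tfrac12\,\mathbb E^\pi\big[(1-\gamma^\tau)\mathbf 1_{\tau<\infty}\big]\ \ge\ 0.\tag{3}$$
An episode of $\pi$ yields the unbiased estimate $Z$ of $F_H(\pi)$ that equals $g(\tau)/w_{\tau-1}$ if $\tau\le T$, and $0$ otherwise.

### 3.3 Main Algorithm

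Every call to either subroutine uses fresh samples.

> **Algorithm 1: Explore$(k,H)$**
>
> 1. Start with no samples. Repeat the following $K$ times, stopping early once $n$ transitions have been made in total.
>    - Reset and draw $T$. Follow $\pi_c$, for the current configuration $c$, until $G$ is reached, $T$ transitions have been made, a block is completed, or the total reaches $n$.
>    - If a block was completed, promote it.
>    - While some active block fails the test, discard at the first such pair and recompute $V_c$.
> 2. Draw $j^*$ uniformly from $\{1,\dots,K\}$. Return the policy of episode $j^*$, or any memoryless deterministic policy if that episode was never started.

> **Algorithm 2: Score$(\pi,k,H,R)$**
>
> 1. Compute $R$ independent estimates as follows. Draw $K$ lengths. If their sum exceeds $n$, the estimate is $0$. Otherwise run $K$ episodes of $\pi$ with these lengths and average $Z$.
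> 2. Return $\max\{0,\ \text{median of the estimates}-6H/K\}$.

> **Algorithm 3: Main$(\delta)$**
>
> For $k=8,9,\dots$:
>
> 1. Let $R_k$ be the least odd integer that is at least $16(3k+\ln(1/\delta))$.
> 2. For each $H\in\{2,4,\dots,2^k\}$, call Explore$(k,H)$ $R_k$ times. For each returned $\pi$, call Score$(\pi,k,H,R_k)$.
> 3. Pad the stage with arbitrary transitions to length $B_k=2kR_k^22^k$.
> 4. Make a candidate $\pi^{(k)}$ of highest score $\underline J^{(k)}$ the current output.

Before the first stage ends, the output is any memoryless deterministic policy. The discard loop terminates because each iteration removes an active block. Step 2 of Main makes at most $kR_k(1+R_k)2^k\le B_k$ transitions.

**Theorem 3.1.** *For every $k\ge8$, with probability at least $1-\delta4^{-k}$, all real $H\ge2$ satisfy*
$$J^*-J(\pi^{(k)})\ \le\ J^*-\underline J^{(k)}\ \le\ 8\,b(H)+C_1\frac{dH\,k^3\ln(3d)}{2^k}.$$

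*Proof Sketch.* The complete proof is in Appendices A–D.

A given block is unlikely to fail the test in a given configuration, even conditionally on all other blocks. A discarded block is never used again, so along any fixed sequence of promotions and discards these probabilities multiply. This pays for a union bound over all sequences and shows that there are fewer than $d$ discards. Blocks that pass the test are about as accurate as their holdouts. It follows that the Bellman residuals met during Explore sum to $\widetilde O(d)$.

Next, a potential argument bounds $V_c(s_0)-F_H(\pi_c)$ by a weighted sum of residuals along the run, with weight $8Hw_i$ at step $i$. Since $w_i$ is the probability that the episode length allows step $i$, the average loss over $K$ episodes is $\widetilde O(dH/K)$. Finally, the variance of $Z$ is at most $3H(J-F_H)$, which lets Score recognize a good candidate at the same cost. ∎

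We now pass from stages to transitions.

**Theorem 3.2.** *With probability at least $1-\delta$, both of the following hold.*

*(a) For all $t\ge1$ and $H\ge2$,*
$$J^*-J(\pi_t)\le8\,b(H)+C_2\frac{dH\ln^7(dt/\delta)}t .$$

*(b) For all $\varepsilon\in(0,1]$, the policy $\pi_t$ is $\varepsilon$-optimal whenever*
$$t\ \ge\ t(\varepsilon):=C_3\,\frac{|S||A|\,L}{\varepsilon^2}\,\ln^7\frac{|S||A|L}{\varepsilon\delta}.$$

*In (b), $L$ may be replaced by any $\Lambda\ge1$ such that some policy reaches $G$ within $\Lambda$ steps with probability at least $J^*-\varepsilon/32$.*

*Proof.* Say that a stage *fails* if the conclusion of Theorem 3.1 is false for it. The probability that some stage fails is at most $\delta$. We show that (a) and (b) hold at time $t$ unless $\pi_t$ comes from a failed stage.

Let $\lambda=\ln(dt/\delta)\ge1$. If $t<B_8$, then $t=O(\lambda^2)$ and (a) is trivial for large $C_2$. Otherwise let $k$ be the last completed stage. Then $2^k\le t$, so $k$, $R_{k+1}$ and $\ln(3d)$ are $O(\lambda)$. Stage lengths at least double, so $t\le2B_{k+1}=O(\lambda^32^k)$. Theorem 3.1 now gives (a).

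For (b), take $H=32L/\varepsilon$. By (1), $8b(H)\le\varepsilon/2$. For $C_3$ large, the second term in (a) is at most $\varepsilon/2$ for all $t\ge t(\varepsilon)$. For the last claim, use $b(H)\le\varepsilon/32+\Lambda/H$ and $H=32\Lambda/\varepsilon$. ∎

Since all outputs are memoryless and deterministic, the rate gives exact optimality.

**Theorem 3.3.** *On every MDP, Algorithm 3 almost surely outputs only optimal policies from some time on. Moreover, $T_{\mathsf{opt}}\le t(\varepsilon_{\mathsf{diff}}/2)$ with probability at least $1-\delta$, and*
$$\mathbb E[T_{\mathsf{opt}}]=O\Big(\frac{|S||A|\,L}{\varepsilon_{\mathsf{diff}}^2}\,\ln^7\frac{|S||A|L}{\varepsilon_{\mathsf{diff}}\,\delta}\Big).$$

*Proof.* Let $t^*=t(\varepsilon_{\mathsf{diff}}/2)$. An $(\varepsilon_{\mathsf{diff}}/2)$-optimal output is optimal. By the previous proof, a non-optimal $\pi_t$ with $t\ge t^*$ comes from a failed stage $k$, and then $t\le2B_{k+1}$. Therefore
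$$T_{\mathsf{opt}}\le t^*+\sum_{k\ge8}2B_{k+1}\mathbf 1\{\text{stage }k\text{ fails}\}.$$
The sum is zero with probability at least $1-\delta$. Its expectation is $O\big(\delta\ln^2(e/\delta)\sum_kk^32^{-k}\big)=O(1)$. In particular, it is almost surely finite. ∎

## 4 Bounds on $L$ and $\varepsilon_{\mathsf{diff}}$

We now relate our bounds to the parameters used by Palasamudram et al. (2026). Let $m\ge1$ be an upper bound on the number of non-target states from which $G$ is reachable. When all probabilities are rational, the *transition complexity* $D$ is the maximum, over pairs $x$, of the least common denominator of $P_x$. Both estimates below use standard arguments; the second is their determinant argument applied to a smaller system.

**Proposition 4.1.** *We have $L\le m\,p_{\min}^{-m}$. If the probabilities are rational, then $\varepsilon_{\mathsf{diff}}\ge D^{-2m}$.*

*Proof.* Fix a memoryless deterministic $\pi$. Let $S_\pi$ be the set of non-target states from which $\pi$ reaches $G$ with positive probability. From each of them, $G$ is reached within $m$ steps with probability at least $p_{\min}^m$. So the exit time from $S_\pi$ has mean at most $mp_{\min}^{-m}$. It equals $\tau$ almost surely on $\{\tau<\infty\}$. Taking $\pi$ optimal proves the first claim.

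Let $Q$ be the transition matrix of $\pi$ restricted to $S_\pi$. Its spectral radius is less than one, so
$$\det(I-Q)=\exp\Big(-\sum_{j\ge1}\operatorname{tr}(Q^j)/j\Big)\in(0,1].$$
The values on $S_\pi$ solve $(I-Q)v=y$, where $y$ lists the one-step probabilities of entering $G$. Clearing denominators row by row gives an integer system with determinant in $[1,D^m]$. By Cramer's rule, $J(\pi)$ is a fraction with denominator at most $D^m$. Two distinct such fractions differ by at least $D^{-2m}$. ∎

Thus the same algorithm is $\varepsilon$-optimal after $\widetilde O(d\,m\,p_{\min}^{-m}/\varepsilon^2)$ transitions, without being told $p_{\min}$.

## 5 Lower Bounds

The next theorem shows that the rates are tight. Its proof is the usual embedding of a bandit in an MDP (Auer et al., 2002; Jaksch et al., 2010).

**Theorem 5.1.** *Let $|A|\ge2$ and $0<\varepsilon\le1/16$. Suppose that a learner's output $\pi_t$ is $\varepsilon$-optimal with probability at least $3/4$ on every MDP in a class $\mathcal C$. The learner may know $\mathcal C$ and $\varepsilon$.*

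*(a) Let $|S|\ge16$ and $\Lambda\ge2\log_2|S|$. If $\mathcal C$ contains all MDPs of this size with $L\le\Lambda$ and $\varepsilon_{\mathsf{diff}}=4\varepsilon$, then*
$$t\ge\frac{|S||A|\Lambda}{5120\,\varepsilon^2}.$$

*(b) Let $m\ge1$ and $0<p\le1/5$. If $\mathcal C$ contains all MDPs with a target, an absorbing sink, $m$ other states and $p_{\min}\ge p$, then*
$$t\ge\frac{|A|\,p^{-m}}{2048\,\varepsilon^2}.$$

*Proof.* Put $\Delta=4\varepsilon$. Both constructions have $\kappa\ge2$ special pairs, called *arms*. Playing an arm *exits*, to the target or the sink, with probability $q$. There is no other way to reach these two states. In $\mathcal M_0$ both exits have probability $q/2$. The MDP $\mathcal M_i$ differs only at arm $i$, which leads to the target with probability $q(1/2+\Delta)$ and to the sink with probability $q(1/2-\Delta)$. In both constructions some policy exits through arm $i$ almost surely.

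Let $e_i(\pi)$ be the probability that $\pi$ exits through arm $i$. It is the same in all these MDPs. In $\mathcal M_i$ we have $J(\pi)\le1/2+\Delta e_i(\pi)$ and $J^*=1/2+\Delta$. So $\varepsilon$-optimality implies the event $E_i=\{e_i(\pi_t)\ge3/4\}$. These events are disjoint.

Let $N_i$ count the plays of arm $i$, and let $N=\sum_iN_i$. By the chain rule, the relative entropy of the interaction under $\mathcal M_0$ with respect to $\mathcal M_i$ is
$$-\tfrac q2\ln(1-4\Delta^2)\,\mathbb E_0N_i\le4q\Delta^2\,\mathbb E_0N_i .$$
Pinsker's and Jensen's inequalities give
$$\frac34\le\frac1\kappa\sum_i\Pr\nolimits_i[E_i]\le\frac1\kappa+\sqrt{\frac{2q\Delta^2\,\mathbb E_0N}\kappa},\qquad\text{so}\qquad\mathbb E_0N\ge\frac\kappa{512\,q\,\varepsilon^2}.\tag{4}$$

(a) Take a deterministic full binary tree rooted at $s_0$, of depth $h=\lfloor\log_2((|S|-1)/2)\rfloor$. Add the target, the sink and unreachable padding states. Every action at a leaf is an arm, which stays at that leaf unless it exits. Then $\kappa\ge|S||A|/5$. Set $q=2/\Lambda$. In $\mathcal M_i$, an optimal policy has $\mathbb E[\tau\mid\tau<\infty]=h+1/q\le\Lambda$. Every memoryless deterministic policy has value $1/2$ or $1/2+\Delta$, so $\varepsilon_{\mathsf{diff}}=\Delta$. Now use $t\ge N$ in (4).

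(b) Take a chain of $m$ states starting at $s_0$. Before the last state, every action advances with probability $p$ and otherwise returns to $s_0$. The $|A|$ actions at the last state are arms with $q=4p$, which return to $s_0$ unless they exit. All positive probabilities are at least $p$. Playing an arm requires that the previous $m-1$ transitions all advanced, so $\mathbb E_0N\le tp^{m-1}$. Apply (4). ∎

Part (a) matches Theorem 3.2(b). It also shows that for every learner and every $t$ below the threshold, some MDP in the class has $\Pr[T_{\mathsf{opt}}\ge t]>1/4$. So the worst-case value of $\mathbb E[T_{\mathsf{opt}}]$ is $\Omega(|S||A|\Lambda/\varepsilon_{\mathsf{diff}}^2)$, matching Theorem 3.3. Part (b) shows that the exponent of $p_{\min}$ in Section 4 cannot be reduced.

## 6 Concluding Remarks and Future Work

Eventual exact optimality for reachability can be achieved at the minimax rate, up to logarithmic factors, with no knowledge of the transition function. Specifications given by deterministic finite automata, such as co-safe LTL, inherit the result through the product construction. We do not claim a rate for general LTL.

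We have not optimized the constants or the logarithmic factors, and we have not evaluated the algorithm empirically. It stores an empirical model. We leave open whether the same rate is possible with $\widetilde O(|S||A|)$ memory.

## Appendix A: Concentration and the Optimistic Operator

We use Bernstein's inequality in the following form. The average of $N$ independent copies of a centered variable with absolute value at most $1$ and variance at most $\sigma^2$ has absolute value at most $\sigma\sqrt{2y/N}+2y/(3N)$, except with probability $2e^{-y}$.

**Lemma A.1.** *Let $v,v'\in[0,1]^S$.*

*(a) $\rho_v$ is symmetric, is at most $1$, and satisfies the triangle inequality.*

*(b) If $\|v-v'\|\le h^2$ with $0\le h\le1$, then $\rho_{v'}(p,q)\le\rho_v(p,q)+2h$.*

*(c) If $\hat p$ is the empirical distribution of $N$ independent samples from $p$, then $\Pr[\rho_v(\hat p,p)>4\sqrt{y/N}]\le4e^{-y}$ for all $y>0$.*

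*Proof.* (a) The first two claims are immediate. Let $r_1=\rho_v(p,q)$, $r_2=\rho_v(q,q')$ and $\mu=\min\{\sigma_p(v),\sigma_{q'}(v)\}$. The standard deviations under $p$ and $q'$ differ by at most $r_1+r_2$, and
$$|pv-q'v|\le r_1(\mu+r_2)+r_1^2+r_2(\mu+r_1)+r_2^2=(r_1+r_2)\mu+(r_1+r_2)^2.$$

(b) Means and standard deviations are $1$-Lipschitz in $v$. Let $r=\rho_v(p,q)$ and $\mu'=\min\{\sigma_p(v'),\sigma_q(v')\}$. The standard deviations of $v'$ differ by at most $r+2h^2\le r+2h$. The means differ by at most
$$r(\mu'+h^2)+r^2+2h^2\le(r+2h)\mu'+(r+2h)^2.$$

(c) Let $h=\sqrt{y/N}$. By (a), we may assume $h\le1$. Put $f=v-pv$ and $\sigma=\sigma_p(v)\le1/2$. Both $f$ and $f^2$ have variance at most $\sigma^2$. So, except with probability $4e^{-y}$,
$$\max\big\{|\hat pf|,\ |\hat p(f^2)-\sigma^2|\big\}\le\sqrt2\,\sigma h+\tfrac23h^2.$$
Let $\xi=\sqrt{\hat p(f^2)}$. Then $\xi\le\sigma+h$. Also $\xi\ge\sigma-2h$: this is trivial if $\sigma<2h$, and otherwise $\xi^2\ge\sigma^2-2\sigma h\ge(\sigma-2h)^2$. Since $\xi-|\hat pf|\le\sigma_{\hat p}(v)\le\xi$ and $|\hat pf|\le2h$, we get $|\sigma_{\hat p}(v)-\sigma|\le4h$. With $\mu=\min\{\sigma,\sigma_{\hat p}(v)\}$,
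$$|\hat pv-pv|\le\sqrt2\,h(\mu+4h)+\tfrac23h^2\le4h\mu+16h^2.\qquad∎$$

**Lemma A.2.** *(a) On $[0,1]^S$, the map $v\mapsto U(p,r,v)$ is monotone and $1$-Lipschitz.*

*(b) If $\rho_v(p,q)\le r$, then $U(p,r,v)\ge qv$.*

*(c) If $\rho_v(p,q)\le\bar r$ and $r\le\bar r$, then $U(p,r,v)\le qv+\eta\sigma_q(v)^2+6\bar r^2/\eta$ for all $\eta\in(0,1/2]$.*

*Proof.* (a) The partial derivatives of $pv+\eta\sigma_p(v)^2$ are $p(s)[1+2\eta(v(s)-pv)]$. They are nonnegative and sum to one. Infima preserve both properties.

(b) Write $\sigma_p=\sigma_p(v)$ and $\sigma_q=\sigma_q(v)$. For $\eta\le1/2$,
$$\eta\sigma_p^2+r^2/\eta\ge r\sigma_p+3r^2/(4\eta)\ge r\sigma_p+r^2\ge qv-pv.$$
Also $qv\le1$.

(c) Use $\eta/4$ in the infimum. We have
$$pv\le qv+\bar r\sigma_q+\bar r^2,\qquad\bar r\sigma_q\le\frac\eta2\sigma_q^2+\frac{\bar r^2}{2\eta},\qquad\sigma_p^2\le2\sigma_q^2+2\bar r^2.$$
Hence $U(p,r,v)\le qv+\eta\sigma_q^2+\bar r^2\big(1+\frac\eta2+\frac9{2\eta}\big)$, and the bracket is at most $6/\eta$. ∎

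By (a), $\mathcal B_c$ is a monotone $\gamma$-contraction of $[0,1]^S$. Let $\bar V_c$ be its fixed point. Since $\gamma^{\lceil H\ln n\rceil}\le1/n$,
$$\|V_c-\bar V_c\|\le1/n,\qquad\|V_c-\mathcal B_cV_c\|\le\gamma/n.\tag{5}$$
Moreover, $V_c=1$ on $G$ and $V_c\le\gamma$ elsewhere.

## Appendix B: Analysis of the Holdout Test

Fix one call of Explore. For every pair $x$, life number and level, draw the corresponding block in advance, with all entries independent and distributed as $P_x$. Let the simulator read its answers from this table. This does not change the law of the run, because the past determines which entry is read next and no entry is read twice. Write $P_\beta$ for the true distribution of the entries of block $\beta$.

A configuration now means a choice of at most one block *index* per pair, with all levels below $k$. Higher levels cannot be completed in $n$ transitions. For any fixed configuration $c$, the vector $V_c$ and the test outcomes are functions of the table, whether or not the run visits $c$.

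**Lemma B.1 (Leave one out).** *Fix a configuration $c$ and a block $\beta$ active in it. Conditionally on all other blocks of the table, $\beta$ fails the test in $c$ with probability at most $q_0:=8(n+1)e^{-z}$.*

*Proof.* Let $x$ be the pair of $\beta$. For $a\in[0,1]$, replace $U_x(v)$ by the constant $a$ in $\mathcal B_c$, and let $W^a$ be the fixed point of the resulting contraction. These vectors do not depend on $\beta$. From
$$\|W^a-W^{a'}\|\le\gamma\max\{|a-a'|,\|W^a-W^{a'}\|\}$$
we get $\|W^a-W^{a'}\|\le|a-a'|$. By uniqueness of fixed points, $\bar V_c=W^a$ for $a=U_x(\bar V_c)$. By (5), $V_c$ is therefore within $2/n\le1/N_\beta$ of one of $W^0,W^{1/n},\dots,W^1$.

Apply Lemma A.1(c) to these $n+1$ vectors and both halves of $\beta$. Except with probability $q_0$, each such vector $W$ has $\rho_W(\hat p_\beta,\tilde p_\beta)\le8\sqrt{z/N_\beta}$, by the triangle inequality. Lemma A.1(b) then gives
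$$\rho_{V_c}(\hat p_\beta,\tilde p_\beta)\le(8\sqrt z+2)/\sqrt{N_\beta}\le r_\beta.\qquad∎$$

The *record* of the run is its sequence of operations "promote at $x$" and "discard at $x$". Call a word in these letters *admissible* if it discards only at pairs with an active block and promotes at most $k$ times in each life. An admissible word determines a sequence of configurations without reference to the table.

Put $M=3dk$. An admissible word with at most $d$ discards involves at most $2d$ lives. It therefore has at most $2dk$ promotions and length at most $M$. The number of words of length at most $M$ is at most $(2d+1)^M\le(3d)^M$. Recall that $e^z=(3d)^{6k}$ and $d\ge2$.

**Lemma B.2 (Few discards).** *With probability at least $1-1/n$, the run makes fewer than $d$ discards.*

*Proof.* Fix an admissible word ending with its $d$-th discard. Let $c^j$ be its configuration just before the $j$-th discard, and $\beta^j$ the active block that this discard removes. Let $E_j$ be the event that $\beta^j$ fails the test in $c^j$. If the record begins with this word, then $E_1,\dots,E_d$ all occur.

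The event $E_j$ depends only on the blocks active in $c^j$. The block $\beta^j$ is not active in any later configuration. So $E_{j+1},\dots,E_d$ are determined by blocks other than $\beta^j$. Conditioning on those blocks and using Lemma B.1,
$$\Pr[E_j\cap\dots\cap E_d]\le q_0\Pr[E_{j+1}\cap\dots\cap E_d].$$
Thus the record begins with this word with probability at most $q_0^d$. Summing over words gives at most
$$(3d)^Mq_0^d=\big(8(n+1)(3d)^{-3k}\big)^d\le1/n,$$
because $(3d)^{3k}\ge216^k\ge8n(n+1)$. ∎

The holdouts influence the run, so they need not be independent of the value vectors it produces. Their *total* error is nevertheless small.

**Lemma B.3 (Total holdout error).** *For a block $\beta$ promoted in the run, let $Y_\beta$ be the maximum of $N_\beta\,\rho_{V_c}(\tilde p_\beta,P_\beta)^2$ over the configurations $c$ of the run. With probability at least $1-2/n$, there are fewer than $d$ discards and $\sum_\beta Y_\beta\le32Mz$.*

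*Proof.* Fix an admissible word of length at most $M$, and define $Y_\beta$ using its blocks and configurations. Condition on all training halves in the table. The at most $M+1$ vectors $V_c$ are now fixed. The $Y_\beta$ are independent, since each depends only on its own holdout.

For fixed $v$, Lemma A.1(c) gives
$$\mathbb E\exp\big(N_\beta\,\rho_v(\tilde p_\beta,P_\beta)^2/32\big)\le1+\int_0^\infty\tfrac12e^{y/2}\cdot4e^{-y}\,dy=5.$$
So $\mathbb Ee^{Y_\beta/32}\le5(M+1)\le10M$. There are at most $M$ promoted blocks, and Markov's inequality yields
$$\Pr\Big[\sum_\beta Y_\beta>32Mz\Big]\le(10Me^{-z})^M.$$
The sum of this bound over all words is at most $(90d^2k\,e^{-z})^M\le1/n$. By Lemma B.2, the actual record is one of these words except with probability $1/n$. ∎

Consider an episode played in configuration $c$. Define the *residual* of a pair $x$ by $u_c(x)=1$ if $x$ has no active block, and by
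$$u_c(x)=\min\Big\{1,\ 7\big(r_\beta+\rho_{V_c}(\tilde p_\beta,P_x)\big)^2\Big\}$$
if it has active block $\beta$. Call the episode *interrupted* if its last transition completes a block or brings the total to $n$.

**Lemma B.4.** *(a) In every episode, for all $s\notin G$, $x=(s,\pi_c(s))$ and $\eta\in(0,1/2]$,*
$$V_c(s)/\gamma\le P_xV_c+\eta\,\sigma_{P_x}(V_c)^2+u_c(x)/\eta.\tag{6}$$

*(b) The sum of $u_c(x)$ over all transitions of the run has expectation $O(dkz)$. The expected number of interrupted episodes is $O(dk)$.*

*(c) With probability at least $1-1/n$, every configuration of the run has $V_c\ge V_H^*$.*

*Proof.* (a) The left side is at most $1$, so assume $u_c(x)<1$. When an episode starts, every active block passes the test. By the triangle inequality,
$$\rho_{V_c}(\hat p_\beta,P_x)\le\bar r:=r_\beta+\rho_{V_c}(\tilde p_\beta,P_x).$$
By (5), $V_c(s)/\gamma\le U_x(V_c)+1/n$. Now apply Lemma A.2(c) and $1/n\le\bar r^2/\eta$.

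(b) In each life, a pair is played at most twice without an active block. While $\beta$ is active, its pair is played at most $4N_\beta$ times, each with residual at most $14(100z+Y_\beta)/N_\beta$. On the event of Lemma B.3, the residuals therefore sum to at most
$$4d+56\sum_\beta(100z+Y_\beta)=O(dkz),$$
and at most $2dk+1$ episodes are interrupted. Outside that event, which has probability at most $2/n$, both quantities are at most $n$.

(c) Only blocks with life number at most $n$ and level below $k$ can become active. There are at most $dnk$ of them. By Lemma A.1(c), all satisfy $\rho_{V_H^*}(\hat p_\beta,P_\beta)\le r_\beta$, except with probability $4dnk\,e^{-z}\le1/n$. Then $\mathcal B_cV_H^*\ge V_H^*$ by Lemma A.2(b). By monotonicity, every iterate of $\mathcal B_c$ from the all-ones vector is at least $V_H^*$. ∎

## Appendix C: Analysis of Randomly Truncated Episodes

Define the potential
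$$\varphi_i(y)=\gamma^i(y+\theta_iy^2),\qquad\theta_i=(1-\gamma^i)/2.$$
It is increasing on $[0,1]$, with $\varphi_0(y)=y$ and $\varphi_i(1)=g(i)$. Its convexity absorbs the variance term in (6), for a value of $\eta$ that depends on the time $i$.

**Lemma C.1.** *In the setting of Lemma B.4(a), write $V=V_c$ and $u=u_c(x)$. For every $i\ge0$,*
$$\varphi_i(V(s))\le\mathbb E_{s'\sim P_x}\big[\varphi_{i+1}(V(s'))\big]+8Hw_i\,u.$$

*Proof.* Let $\theta=\theta_{i+1}\in(0,1/2]$, $f(y)=y+\theta y^2$ and $\sigma=\sigma_{P_x}(V)$. The function $f$ is increasing and $2$-Lipschitz on $[0,1]$, which contains both $V(s)/\gamma$ and $P_xV$. Taking $\eta=\theta/2$ in (6),
$$f(V(s)/\gamma)\le f(P_xV)+\theta\sigma^2+4u/\theta=\mathbb E\,f(V(s'))+4u/\theta.$$
Multiply by $\gamma^{i+1}$. The left side becomes
$$\gamma^iV(s)+\gamma^{i-1}\theta_{i+1}V(s)^2\ge\varphi_i(V(s)).$$
The coefficient of $u$ becomes $8\gamma^{i+1}/(1-\gamma^{i+1})=8\gamma Hw_i\le8Hw_i$. ∎

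**Lemma C.2.** *Condition on the observed history at the start of an episode with configuration $c$. Let $\Sigma$ be the sum of $u_c(x)$ over the transitions of that episode. Then*
$$V_c(s_0)-F_H(\pi_c)\le8H\,\mathbb E[\Sigma]+\tfrac32H\Pr[\text{the episode is interrupted}].$$

*Proof.* The history determines $V_c$, $\pi_c$ and $u_c$. View the episode as a prefix of an infinite run $s_0,s_1,\dots$ of $\pi_c$ that is independent of $T$. Put $x_i=(s_i,\pi_c(s_i))$. Let $\nu\ge1$ be the first time at which this run would complete a block or bring the total to $n$. Then $\zeta=\min\{\tau,\nu\}\le n$ is a stopping time of the run, and the episode makes $\min\{T,\zeta\}$ transitions.

Summing Lemma C.1 up to $\zeta$ gives
$$V_c(s_0)\le\mathbb E\,\varphi_\zeta(V_c(s_\zeta))+8H\,\mathbb E\sum_{i<\zeta}w_i\,u_c(x_i).$$
Since $w_i=\Pr[T>i]$ and $T$ is independent of the run, the last expectation equals $\mathbb E[\Sigma]$. The first expectation is at most
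$$\mathbb E\,g(\zeta)\le F_H(\pi_c)+\mathbb E[g(\nu)\mathbf 1_{\nu<\tau}].$$
Finally, $g(\nu)\le\frac32\gamma^\nu\le\frac32Hw_{\nu-1}$, and $\mathbb E[w_{\nu-1}\mathbf 1_{\nu<\tau}]=\Pr[\nu<\tau,\ \nu\le T]$. On this last event the episode is interrupted. ∎

**Lemma C.3.** *With probability at least $1/2$, Explore$(k,H)$ returns a policy $\pi$ with*
$$J^*-F_H(\pi)\le4\,b(H)+O\big(dHk^3\ln(3d)/n\big).$$

*Proof.* Let $A_j$ be the event that episode $j$ is started, and $c_j$ its configuration. Sum Lemma C.2 over the episodes and use Lemma B.4(b):
$$\sum_{j=1}^K\mathbb E\big[\mathbf 1_{A_j}\big(V_{c_j}(s_0)-F_H(\pi_{c_j})\big)\big]\le O(Hdkz).$$
On the event of Lemma B.4(c), we have $J^*-V_{c_j}(s_0)\le b(H)$. This difference is always at most $1$. Since $j^*$ is uniform and independent of the run,
$$\mathbb E\big[\mathbf 1_{A_{j^*}}\big(J^*-F_H(\pi)\big)\big]\le b(H)+\frac1n+O\Big(\frac{Hdkz}K\Big)=b(H)+O\Big(\frac{dHk^3\ln(3d)}n\Big).$$
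The variable on the left is nonnegative by (3). It therefore exceeds four times this bound with probability at most $1/4$. By (2), episode $j^*$ is started with probability at least $7/8$. ∎

## Appendix D: Proof of Theorem 3.1

**Lemma D.1.** *Fix $\pi$ and an odd $R$. With probability at least $1-e^{-R/8}$, the value $\underline J$ returned by Score$(\pi,k,H,R)$ satisfies*
$$2F_H(\pi)-J(\pi)-12H/K\ \le\ \underline J\ \le\ J(\pi).$$

*Proof.* Write $F=F_H(\pi)$ and $J=J(\pi)$. Since $\Pr[T\ge i]=w_{i-1}$, we have $\mathbb EZ=F$. Also $g(i)\le1$ and $g(i)/w_{i-1}\le\frac32H(1-\gamma^i)$. By (3),
$$\mathbb EZ^2=\mathbb E\Big[\frac{g(\tau)^2}{w_{\tau-1}}\mathbf 1_{\tau<\infty}\Big]\le3H(J-F).$$
By Chebyshev's inequality, with probability at least $7/8$ the average of $K$ copies of $Z$ differs from $F$ by at most
$$\sqrt{24H(J-F)/K}\le(J-F)+6H/K.$$
By (2), an estimate is replaced by $0$ with probability at most $1/8$. So each estimate is within $(J-F)+6H/K$ of $F$ with probability at least $3/4$. By Hoeffding's inequality, so is the median, except with probability $e^{-2R(1/4)^2}=e^{-R/8}$. Subtracting $6H/K$ gives both inequalities, and taking the maximum with $0$ preserves them. ∎

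*Proof of Theorem 3.1.* Write $R=R_k$. By Lemma C.3, except with probability $k2^{-R}$, each of the $k$ horizons has a candidate satisfying the bound of that lemma. By Lemma D.1, applied conditionally on the candidates, all $kR$ scores satisfy its bounds except with probability $kRe^{-R/8}$. Since $Re^{-R/16}\le6$, the total failure probability is at most
$$7k\,e^{-R/16}\le7k\,e^{-3k}\delta\le\delta4^{-k}.$$

Assume that none of these failures occurs. Then $\underline J^{(k)}\le J(\pi^{(k)})$, which is the first inequality. Let $H\in\{2,4,\dots,2^k\}$, and let $\pi$ be a candidate for $H$ satisfying Lemma C.3. Since $\underline J^{(k)}$ is the highest score and $J(\pi)\le J^*$,
$$J^*-\underline J^{(k)}\le2\big(J^*-F_H(\pi)\big)+\frac{12H}K\le8\,b(H)+O\Big(\frac{dHk^3\ln(3d)}{2^k}\Big).$$
For any other $H\in[2,2^k]$, round up to a power of two. This does not increase $b(H)$ and at most doubles the second term. For $H>2^k$ the claim is trivial, because $J^*-\underline J^{(k)}\le1$. ∎
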